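# The Minimax Regret of Non-Stationary Functional Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing guarantees for non-stationary functional bilevel optimization assume that the inner and adjoint functions can be tracked accurately. We remove this assumption and determine the regret that can be achieved from data. For smooth losses and an $s$-Hölder inner problem in dimension $d$, we find the minimax regret, up to a subpolynomial factor, as a function of the batch size $B$, the drift $\delta$ per round and the variation of the outer objective. The optimal regret can be polynomially smaller than the best possible error in tracking the inner function. Without a separate constraint on the outer variation, the rate has an elbow at $s=d/6$. With fixed $B$ and a constant outer objective, the regret per round is $\delta^{2B+2+o(1)}$. Under unrestricted inner drift, the rate has infinitely many phase transitions. The upper bound is attained by **MultiFBO**, which gives each multiscale component of a debiased hypergradient its own smoothing window. The lower bound already holds with least squares at both levels.

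## 1 Introduction

In hyperparameter tuning, instrumental regression and model-based reinforcement learning, a parameter is judged by the prediction function it induces. Functional bilevel optimization (FBO) takes that function as the inner variable (Petrulionyte et al., 2024). Bohne et al. (2026) introduced the non-stationary version, in which round $t\le T$ poses the problem

$$
\begin{aligned}
\min_{\lambda\in\Lambda}\ \mathcal F_t(\lambda)&:=\mathbb E_{\mathbb P_t}\big[\ell_{out}(\lambda,h^\star_{t,\lambda}(x),x,y)\big],\\
h^\star_{t,\lambda}&=\arg\min_{h\in\mathcal H}\ \mathbb E_{\mathbb Q_t}\big[\ell_{in}(\lambda,h(x),x,y)\big].
\end{aligned}\tag{NS-FBO}
$$

Their algorithm, SmoothFBO, averages stored hypergradients over $w$ rounds. Its local regret is

$$
O\Big(T/w+V_{1,T}+\sum_t\epsilon_{\mathrm{in},t}+\sum_t\epsilon_{\mathrm{adj},t}+D_{T,w}\Big),\tag{1}
$$

where $V_{1,T}$ is the variation of $\mathcal F_t$. The last three terms measure inner error, adjoint error and staleness, and they are assumed to be $o(T)$.

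This leaves the statistical question open. A learner sees finitely many samples before the distribution moves, so the inner error cannot be made as small as one likes. The resulting hypergradient bias also survives averaging. What regret is attainable from the stream, and is it limited by how well the inner function can be tracked?

Suppose that each round supplies $B$ samples per level, the distributions drift by $\delta$ per round, and $V_{1,T}=O(\nu T)$. Let the problem be $s$-Hölder in $x\in[0,1]^d$, and put $\gamma=d/s$. Define

$$
\epsilon=\max\Big\{\sqrt{\nu\delta},\ \delta^{B+1},\ \max_{k\ge1}\epsilon_k\Big\},\tag{2}
$$

$$
\epsilon_k=\min\left\{\Big(\frac{\min(\nu,\delta^k)}{B^k}\Big)^{\frac1{3+\gamma(1-1/k)}},\ \Big(\frac{\nu\delta^{k-1}}{B^k}\Big)^{\frac1{3+(1+\gamma)(1-1/k)}}\right\}.
$$

We prove that, for polynomially related parameters and after a start-up period, **the minimax regret per round lies between $c\epsilon^2$ and $C_\eta\epsilon^{2-\eta}$ for every $\eta>0$.** Our contributions are:

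1. An algorithm that attains this rate for general smooth losses and nonconvex $\mathcal F_t$, with no assumption on estimation errors (Theorem 5.3).
2. A matching lower bound for all learners (Theorem 6.1).
3. A lower bound on the inner error, which shows that (1) can be polynomially far from optimal however the inner function is fitted (Theorem 6.2).
4. Three new regimes, and a necessary and sufficient condition for sublinear regret (Corollaries 6.3 and 6.4).

*Section 2* discusses earlier work and *Section 3* fixes the model. *Sections 4 and 5* present the algorithm, first with an oracle and then with data. *Section 6* gives the lower bounds and their consequences. Proofs are in the Appendix.

## 2 Related Work

**Functional bilevel optimization.** Petrulionyte et al. (2024) developed implicit differentiation in function space. For stationary least-squares problems, El Khoury et al. (2026) construct an orthogonal hypergradient whose bias is a product of two regression errors. Under drift we find that second-order terms do not suffice to describe the rate, since every order is decisive in some regime.

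**Online bilevel optimization.** Local regret is due to Hazan et al. (2017), and variation budgets to Besbes et al. (2015). The parametric bounds of Lin et al. (2023), Tarzanagh et al. (2024), Bohne et al. (2024) and Nazari et al. (2025) contain the squared path length of the inner solution, which may be of order $T\delta^2$. Jia et al. (2026) obtain the optimal regret $O(1+V_{1,T})$ with exact gradients and repeated inner steps. In our model the inner problem is nonparametric and samples are limited. Our term $T\epsilon_1^2$ is the total-variation forecasting rate of Baby and Wang (2019).

**Nonlinear functionals.** With i.i.d. data, estimation of smooth integral functionals has a single elbow, at $s=d/4$ (Bickel and Ritov, 1988; Birgé and Massart, 1995). We borrow from this literature the Taylor expansion around a pilot and the truncation of products of multiscale terms (Kerkyacharian and Picard, 1996; Robins et al., 2008; Tchetgen et al., 2008). Lower bounds by moment matching go back at least to Lepski et al. (1999).

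**Estimation under drift.** Mazzetto and Upfal (2023) find minimax rates for tracking a density. Mies (2023) debiases time averages of functions of a finite-dimensional drifting parameter by linearization. Our term $\delta^{B+1}$ is an incidental-parameter effect in the sense of Neyman and Scott (1948). We also use the selection rule of Lepski (1990) and the metric median of Hsu and Sabato (2016).

Two ingredients are specific to this paper. One is a space-time estimator with a separate window for each multiscale term. The other is a family of hard instances whose inner problem moves quickly while the outer objective stays almost constant.

## 3 Preliminaries

### 3.1 Functional Bilevel Optimization

Let $\Lambda$ be a compact convex subset of a Euclidean space, with nonempty interior. Let $\mathcal H=L^2([0,1]^d;\mathbb R^{d_v})$. The losses are known. The distributions, including their covariate densities $q_t$ and $p_t$, are unknown. Define the following pair of functions of $(\lambda,v)$:

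$$
\theta_t(x)=\Big(q_t(x)\,\mathbb E_{\mathbb Q_t}[\ell_{in}(\cdot,\cdot,x,y)\mid x],\ \ p_t(x)\,\mathbb E_{\mathbb P_t}[\ell_{out}(\cdot,\cdot,x,y)\mid x]\Big).
$$

Below, $\partial$ denotes any partial derivative in $(\lambda,v)$, including order zero. Bounds may depend on $\partial$, and are uniform in $t,x,y$ and over compact sets of $(\lambda,v)$.

- **(A) Regularity.** Both losses are $C^\infty$ in $(\lambda,v)$, with each $\partial\ell_{in}$ and $\partial\ell_{out}$ bounded. The inner loss is $\mu$-strongly convex in $v$. Also $0<q_-\le q_t\le q_+$ and $p_t\le q_+$.
- **(B) Smoothness.** Each map $x\mapsto\partial\theta_t(x)$ has bounded Hölder norm of order $s>0$.
- **(C) Drift.** $|\partial\theta_{t+1}(x)-\partial\theta_t(x)|\le C_\partial\,\delta$.
- **(D) Outer variation.** $V_{1,T}:=\sum_{t<T}\sup_\Lambda|\mathcal F_{t+1}-\mathcal F_t|\le C_V\nu T$.

We write $M=B/\delta$, fix an arbitrary $A\ge1$, and work in the range

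$$
M^{-A}\le\nu\le\delta\le\tfrac12,\qquad \nu T\ge8.\tag{3}
$$

Up to constants, $\delta=1/2$ makes (C) vacuous, and $\nu=\delta$ makes (D) a consequence of (C). Constants $c,C$ may depend on the dimensions, $\Lambda$, $s$, $A$, the bounds in (A)–(D), and an exponent $\eta\in(0,1)$. They never depend on $T,B,\delta,\nu$ or $w$.

For a function on $\Lambda$, write $|F|_*=\sup_\Lambda\|\nabla F\|$.

**Lemma 3.1 (Integral Representation).** For each integer $K\ge1$ there are Sobolev Hilbert spaces $\mathbb H$ and $\mathbb S\subset C^2(\Lambda)$, and a closed bounded convex set $\Theta\subset\mathbb H$ containing every $\theta_t(x)$, with the following property. The map

$$
\Phi(\theta)(\lambda)=\theta^{out}\big(\lambda,\arg\min_v\theta^{in}(\lambda,v)\big)
$$

from $\Theta$ to $\mathbb S$ has bounded derivatives up to order $K+1$, and $\mathcal F_t=\int\Phi(\theta_t(x))\,dx$. Moreover,

$$
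|\mathcal F_{t+1}-\mathcal F_t|_*\le C\delta,\qquad |\mathcal F_t-\mathcal F_r|_*^{1+\eta}\le C\sup_\Lambda|\mathcal F_t-\mathcal F_r|.\tag{4}
$$

### 3.2 Online Bilevel Optimization

The sequence of distributions is fixed in advance. In round $t$ the learner chooses $\lambda_t$ and then receives $B$ fresh independent pairs from $\mathbb Q_t\otimes\mathbb P_t$.

**Definition 3.2 (Bilevel Local Regret).** Let $\mathcal F_{t,w}=\frac1w\sum_{i=0}^{w-1}\mathcal F_{t-i}$, with $\mathcal F_t=0$ for $t<1$. Let $\mathcal GF(\lambda)=\lambda-\mathrm{Proj}_\Lambda(\lambda-\nabla F(\lambda))$. Then

$$
\mathrm{BLR}_w(T)=\sum_{t=1}^T\|\mathcal G\mathcal F_{t,w}(\lambda_t)\|^2.
$$

This is the regret in (1), with the usual projection to handle the constraint. The *minimax regret* is the minimax value of $\mathbb E\,\mathrm{BLR}_1(T)$.

To interpret (2), consider a space-time cell on which $\theta$ changes by about $a$. It has side $a^{1/s}$ and lasts $\max(1,a/\delta)$ rounds, so it contains about

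$$
n(a)=Ba^\gamma\max(1,a/\delta)
$$

samples. A perturbation of amplitude $a_k=\epsilon^{1/k}$ can shift the hypergradient by $\epsilon$ while being visible only to $k$ samples in a common cell. The budget (D) permits one such shift every $N_*=\epsilon/\nu$ rounds, and (C) permits one every $a_k/\delta$ rounds. The information collected between shifts is of order

$$
I_k=\epsilon^2B\,n(a_k)^{k-1}\max(N_*,a_k/\delta).
$$

**Lemma 3.3 (Properties of the Rate).** We have $\nu\le\epsilon\le\nu^c$, and $I_k\ge1$ for every $k$. If $\epsilon=\epsilon_k$, then $I_k=1$, $k\le A(3+\gamma)$ and $a_k\le M^{-1/(3+\gamma)}$.

In particular $1\le N_*\le T$, and any fixed power of $\log(2/\nu)$ is at most $C\epsilon^{-\eta}$.

## 4 MultiFBO: An Adaptively Smoothed FBO Algorithm

MultiFBO stores estimated objectives as functions of $\lambda$, so it incurs no staleness error. We first analyze its outer loop through an oracle.

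Fix an even integer $L$ with $(L-1)\eta\ge4$, a large constant $C_*\ge1$, and a start-up time $t_0=C/\delta$. A window $N$ is *available* at time $t$ if it is a power of two, $1\le N\le N_*$, and $t-LN>t_0$. Put

$$
\rho_N=C_*\epsilon^{1-\eta}\sqrt{N_*/N},\qquad o_{t,N}=\max_{0\le i\le LN}|\mathcal F_t-\mathcal F_{t-i}|_*.
$$

**Definition 4.1 (Smoothed Objective Oracle).** For each $t$ and each available $N$, the oracle uses the rounds before $t$ to return $\overline F_{t,N}\in\mathbb S$ such that

$$
\Pr\big(|\overline F_{t,N}-\mathcal F_t|_*>3(\rho_N+o_{t,N})\big)\le C\epsilon^2.
$$

> **Algorithm 1: MultiFBO.** Let $C_F$ be a bound on all $|\mathcal F_t|_*$, and set $\widetilde F_t=0$ for $t<1$. For $t=1,\dots,T$:
>
> 1. Find the largest available $N$ such that $|\overline F_{t,N}-\overline F_{t,N'}|_*\le12\rho_{N'}$ for all available $N'\le N$. Set $\widetilde F_t=\overline F_{t,N}$.
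> 2. If no window is available, or if $|\widetilde F_t|_*>2C_F$, set $\widetilde F_t=0$.
> 3. Let $\widetilde F_{t,w}=\frac1w\sum_{i=0}^{w-1}\widetilde F_{t-i}$. Play any $\lambda_t$ with $\|\mathcal G\widetilde F_{t,w}(\lambda_t)\|\le\epsilon$.

Step 3 can be carried out by projected gradient descent and needs no new samples.

**Theorem 4.2.** Under (A)–(D) and (3), Algorithm 1 with this oracle satisfies, for every $w\ge1$,

$$
\mathbb E\,\mathrm{BLR}_w(T)\le C\big(T\epsilon^{2-2\eta}+1/\delta\big).
$$

## 5 MultiFBO with Hypergradient Estimation

We now build the oracle from data. Set

$$
J=\lfloor\log_2(1/\epsilon)\rfloor,\qquad K=\lceil2A(3+2\gamma)\rceil,\qquad a_0=M^{-1/(3+2\gamma)}.
$$

We may assume that $M$ exceeds a large constant. Otherwise $\epsilon\ge M^{-A}\ge c$, and every learner has regret $O(T\epsilon^2)$.

**Splitting the data.** Reserve all rounds divisible by $L$. If $B\ge2K$, also reserve $\lfloor B/2\rfloor$ pairs in each remaining round. Let $\mathcal R$ denote the reserved data. The other pairs form $L-1$ independent *streams*, according to the residue of their round modulo $L$. Split the unreserved pairs of each round into $\min(B,K)$ *folds*, each of size at least $cB$.

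**Features.** For $j\ge0$, divide $[0,1]^d$ into cubes of side $1/\lceil2^{j/s}\rceil$. Let $\Pi_j$ be the $L^2$ projection onto piecewise polynomials of degree less than $s$, and let $\mathsf K_j$ be its kernel. For an observed pair $\alpha=((x',y'),(x'',y''))$, put

$$
\xi_{j,\alpha}(x)=\big(\mathsf K_j(x,x')\,\ell_{in}(\cdot,\cdot,x',y'),\ \mathsf K_j(x,x'')\,\ell_{out}(\cdot,\cdot,x'',y'')\big)\in\mathbb H.
$$

If $\alpha$ comes from round $r$, then $\mathbb E\,\xi_{j,\alpha}=\Pi_j\theta_r$.

**Pilot.** Let $j_0=\lfloor\log_2(1/a_0)\rfloor$. Average $\xi_{j_0,\alpha}(x)$ over the reserved pairs from rounds in $[t-a_0/\delta,t]$, and project the result onto $\Theta$. Call this $\theta^\circ_t(x)$. Write the degree-$K$ Taylor polynomial of $\Phi$ at $\theta_t^\circ(x)$ in powers of its argument:

$$
\theta\longmapsto\sum_{k=0}^K\Gamma_{k,t}(x)[\theta,\dots,\theta].
$$

The multilinear maps $\Gamma_{k,t}(x)$ are $\mathcal R$-measurable, and they are uniformly bounded by Lemma 3.1.

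**Independent factors.** Call a level $j$ *fine* if $2^{-j}<\delta$, and *coarse* otherwise. Fix $\mathbf j=(j_1,\dots,j_k)$ with $k\le K$ and $|\mathbf j|:=\sum_i j_i\le J$. Since $2^{-J}\ge\epsilon\ge\delta^{B+1}$, at most $\min(B,K)$ of its entries are fine. Assign a different fold to each position $i$ with $j_i$ fine.

For a round $r$ not divisible by $L$, define $\widehat\theta_{i,j,r}$ as the average of $\xi_{j,\alpha}$ over:

- the fold of round $r$ assigned to $i$, if $j$ is fine;
- the unreserved pairs of the rounds $r-L(i+Km)$, $0\le m<\lceil2^{-j}/\delta\rceil$, if $j$ is coarse.

Set $\widehat\theta_{i,-1,r}=0$ and $\widehat D_{i,r}=\widehat\theta_{i,j_i,r}-\widehat\theta_{i,j_i-1,r}$. For fixed $r$, these $k$ factors use disjoint samples from one stream.

**A window for each term.** Let $u(\mathbf j)=|\mathbf j|-\max_i j_i$. The mean of the term indexed by $\mathbf j$ moves by $O(\delta2^{-u(\mathbf j)})$ per round. It can therefore be averaged over

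$$
N_{\mathbf j}=\big\lceil\epsilon\,2^{u(\mathbf j)}/\delta\big\rceil
$$

rounds at a cost of $O(\epsilon)$ in bias. For $t>t_0$ not divisible by $L$, define

$$
\widehat F_t=\int\Gamma_{0,t}\,dx+\sum_{k=1}^K\sum_{|\mathbf j|\le J}\frac1{N_{\mathbf j}}\sum_{m=0}^{N_{\mathbf j}-1}\int\Gamma_{k,t}\big[\widehat D_{1,t-Lm},\dots,\widehat D_{k,t-Lm}\big]\,dx.\tag{5}
$$

All lags are $O(1/\delta)$, which determines $t_0$. The hypergradient estimate is $\nabla\widehat F_t$.

**Lemma 5.1 (Bias).** There are $\mathcal R$-measurable $Y_t\ge0$ with $\mathbb EY_t^2\le C\epsilon^4$ such that

$$
\big\|\mathbb E[\widehat F_t\mid\mathcal R]-\mathcal F_t\big\|_{\mathbb S}\le C(J+1)^K\epsilon+Y_t.
$$

**Lemma 5.2 (Variance after Time Smoothing).** Let $Z$ be the average of $\widehat F_t$ over $N\le N_*$ consecutive rounds of one stream. Then

$$
\mathbb E\big[\|Z-\mathbb E[Z\mid\mathcal R]\|_{\mathbb S}^2\mid\mathcal R\big]\le C(J+1)^{2K}\epsilon^2N_*/N.
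$$

> **Algorithm 2: computing $\overline F_{t,N}$.** In each stream, average (5) over the last $N$ rounds before $t$. Among these $L-1$ averages, return one that minimizes the median of its $|\cdot|_*$-distances to all $L-1$ averages.

**Theorem 5.3 (Upper Bound).** Assume (A)–(D) and (3). Algorithm 2 implements the oracle of Definition 4.1. Consequently, for every $\eta\in(0,1)$ and $w\ge1$, MultiFBO run with parameter $\eta/2$ satisfies

$$
\mathbb E\,\mathrm{BLR}_w(T)\le C_\eta\big(T\epsilon^{2-\eta}+1/\delta\big).
$$

## 6 Lower Bounds and Phase Transitions

Consider learning a label offset, with $\Lambda=[-1,1]$, $y\in\{0,1\}$ and

$$
\ell_{in}=\tfrac12(v-\lambda-y)^2,\qquad \ell_{out}=\tfrac12(v-y)^2.
$$

Under $\mathbb P_t$, let $x$ be uniform and $y=0$. A *least-squares instance* is a sequence $(\mathbb Q_t)$ with $V_{1,T}\le\nu T$ whose joint densities lie in $[1/4,3/4]$, have $s$-Hölder norm at most $1$ in $x$, and change by at most $\delta$ per round. Such instances satisfy (A)–(D) with fixed constants.

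**Theorem 6.1 (Lower Bound).** Assume (3). For every learner, possibly randomized, some least-squares instance has

$$
\mathbb E\,\mathrm{BLR}_1(T)\ge cT\epsilon^2.
$$

If $\epsilon>\sqrt{\nu\delta}$, the same holds for $\mathrm{BLR}_w(T)$, for each $w\le N_*$.

**Theorem 6.2 (Inner Error).** Assume (3). For every learner and all estimators $\widehat h_t$, some least-squares instance has

$$
\sum_{t=1}^T\mathbb E\|\widehat h_t-h^\star_{t,\lambda_t}\|_{L^2}^2\ge cT\min\big\{B^{-\frac{2s}{2s+d}},\,M^{-\frac{2s}{3s+d}}\big\}.
$$

By strong convexity, the term $\sum_t\epsilon_{\mathrm{in},t}$ in (1) obeys the same lower bound.

In the next statement, $T\ge\max\{8/\nu,1/(\delta\epsilon^2)\}$. The *rate* is the minimax regret per round, up to the factor $\epsilon^{-\eta}$.

**Corollary 6.3 (Three Regimes).**

1. *Drift alone.* If $\nu=\delta$, the rate is $\delta^2+M^{-2/3}+M^{-8s/(6s+d)}$. The last two terms cross at $s=d/6$.
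2. *A stable outer objective.* If $B$ is fixed and $\nu=\delta^{(3+\gamma)(B+1)}$, the rate is $\delta^{2B+2}$. It does not improve if $V_{1,T}=0$.
3. *Unrestricted inner drift.* If $\delta=1/2$ and $B=\lceil\nu^{-\beta}\rceil$ for fixed $\beta>0$, the rate is $\nu^{\min(1,\,2\min_ke_k)}$, where
$$
e_k=\frac{1+k\beta}{3+\gamma(1-1/k)}.
$$
For every $k\ge3$, the order $k$ alone determines the rate on the nonempty interval $\beta_k<\beta<\beta_{k-1}$, where
$$
\beta_k=\frac{\gamma}{3k(k+1)+\gamma(k^2-k-1)}.
$$

These rates separate optimization from inner tracking. For fixed $B$, the inner error per round is at least of order $\delta^{2s/(3s+d)}$, which is polynomially larger than the first two rates.

In the third regime, take $V_{1,T}=O(1)$ and $B\asymp T^\beta$. For every $\beta>0$, MultiFBO has regret $O(T^{(s+d)/(3s+d)+\eta})$. The worst-case cumulative inner error is at least $cT^{1-2\beta s/(2s+d)}$, which is nearly linear when $\beta$ is small.

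**Corollary 6.4 (Sublinear Regret).** Let $B$ and $0<\nu\le\delta\le1/2$ depend arbitrarily on $T$. Regret $\mathbb E\,\mathrm{BLR}_1(T)=o(T)$ is attainable on every class (A)–(D) if and only if $\nu\to0$ and $B/\delta\to\infty$.

## 7 Conclusion

We have determined the minimax exponents of non-stationary FBO on Hölder classes, throughout the polynomial range of batch size, drift and outer variation. Time smoothing attains them when it is combined with high-order debiasing and with windows adapted to each scale. The accuracy of inner tracking is not the limiting factor.

The result is statistical, and we make no claim of practical efficiency. MultiFBO uses $s,\delta,\nu$ and the constants of the class, and its own constants grow with the dimensions. It remains open to adapt to these parameters, to remove the factor $\epsilon^{-\eta}$, and to find the rate for windows outside the range of Theorem 6.1.

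## Appendix A: Convergence Analysis

### A.1 Preliminary Lemmas

*Proof of Lemma 3.1.* Let $b$ bound $q_+\|\nabla_v\ell_{in}(\lambda,0,x,y)\|$. Let $\mathcal V$ be the ball of radius $1+b/(q_-\mu)$ about zero. Choose $\mathbb S=H^m(\Lambda)$ so that it embeds in $C^2$, and $\mathbb H=H^{m'}(\Lambda\times\mathcal V)^2$ so that it embeds in $C^{m+K+3}$. Let $\Theta$ consist of the elements of a large closed ball of $\mathbb H$ that satisfy

$$
\nabla_v^2\theta^{in}\succeq q_-\mu I,\qquad \|\nabla_v\theta^{in}(\lambda,0)\|\le b.
$$

This set is closed and convex, and it contains every $\theta_t(x)$ by (A). For $\theta\in\Theta$, the minimizer in $v$ has norm at most $b/(q_-\mu)$, so it is interior to $\mathcal V$.

The maps sending $(\theta,\lambda,v)$ to $\nabla_v\theta^{in}(\lambda,v)$ and to $\theta^{out}(\lambda,v)$ are linear in $\theta$. On bounded sets they have bounded continuous derivatives up to order $m+K+1$. The inverse Hessian in $v$ is uniformly bounded. By the implicit function theorem, $\Phi(\theta)(\lambda)$ has bounded joint derivatives up to that order, which gives the claim about $\Phi$. The inner objective is minimized pointwise in $x$, which gives the representation.

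The first bound in (4) follows from (C), since $\Phi$ is Lipschitz. The same implicit function argument bounds the derivatives of $\mathcal F_t$ of every order, uniformly in $t$. The second bound then follows from the Gagliardo–Nirenberg inequality $|F|_*\le C\|F\|_{C^l}^{1/l}\|F\|_\infty^{1-1/l}$ with $l$ large. ∎

*Proof of Lemma 3.3.* We have $\epsilon\ge\sqrt{\nu\delta}\ge\nu\ge M^{-A}$. Also $\epsilon_k\le M^{-k/(3+\gamma)}$ and $\delta^{B+1}\le1/M\le\nu^{1/A}$. These give $\epsilon\le\nu^c$ and the bounds on $k$ and $a_k$. With $z=a_k/\delta$,

$$
I_k=B^k\epsilon^{2+\gamma(1-1/k)}\max\{N_*,\ z,\ N_*z^{k-1},\ z^k\}.
$$

The entry $z$ is redundant because $N_*\ge1$. The other three expressions are increasing powers of $\epsilon$, and $\epsilon_k$ is the smallest argument at which one of them equals $1$. ∎

We also use the following properties of piecewise polynomial projections. The kernel satisfies $|\mathsf K_j|\le C2^{j\gamma}$ and vanishes unless its arguments share a cube. Hence $\Pi_j$ is uniformly bounded in the supremum norm, and

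$$
\|\xi_{j,\alpha}(x)\|\le C2^{j\gamma},\qquad \mathbb E\|\xi_{j,\alpha}(x)\|\le C,\qquad \int\|\xi_{j,\alpha}(x)\|\,dx\le C.\tag{6}
$$

Since $\Pi_j$ reproduces polynomials of degree less than $s$ and commutes with $\partial$, (B) gives

$$
\sup_x\|\Pi_j\theta_r(x)-\theta_r(x)\|_{\mathbb H}\le C2^{-j}.\tag{7}
$$

### A.2 Convergence Analysis for Algorithm 1

*Proof of Theorem 4.2.* Projection is nonexpansive, so $\|\mathcal G\mathcal F_{t,w}(\lambda_t)\|\le\epsilon+|\widetilde F_{t,w}-\mathcal F_{t,w}|_*$. By Jensen's inequality,

$$
\mathrm{BLR}_w(T)\le2T\epsilon^2+2\sum_t|\widetilde F_t-\mathcal F_t|_*^2.
$$

The truncation in Step 2 cannot increase the error, and it bounds the error by $3C_F$. Rounds with no available window therefore contribute $O(1/\delta)$. Rounds in which some oracle call fails contribute $O(T\epsilon^2\log(2/\nu))$ in expectation.

Consider any other round. Let $N_t$ be the largest available $N$ with $o_{t,N}\le\rho_N$, or $1$ if there is none. As $N$ grows, $o_{t,N}$ increases and $\rho_N$ decreases. Thus, for $N'<N_t$,

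$$
|\overline F_{t,N_t}-\overline F_{t,N'}|_*\le6\rho_{N_t}+6\rho_{N'}\le12\rho_{N'}.
$$

So Step 1 selects a window of length at least $N_t$, and

$$
|\widetilde F_t-\mathcal F_t|_*\le15\rho_{N_t}+3o_{t,N_t}\le18\rho_{N_t}+3o_{t,1}.
$$

Let $v_{t,N}$ be the part of $V_{1,T}$ incurred between rounds $t-LN$ and $t$. Then $\sum_tv_{t,N}\le CN\nu T$. By (4), $o_{t,N}^{1+\eta}\le Cv_{t,N}$ and $o_{t,1}\le C\delta$. Hence

$$
\sum_to_{t,1}^2\le C\delta^{1-\eta}\nu T\le CT\epsilon^{2-2\eta}.
$$

It remains to sum $\rho_{N_t}^2$. Rounds with $2N_t>N_*$ contribute $O(T\epsilon^{2-2\eta})$. Suppose that $N_t=N$ and $2N\le N_*$. Either $2N$ is unavailable, which happens in $O(N)$ of the rounds considered, or $o_{t,2N}>\rho_{2N}\ge\epsilon$. In the second case $v_{t,2N}\ge c\rho_N\epsilon^\eta$, which happens in at most $CN\nu T/(\rho_N\epsilon^\eta)$ rounds. The rounds with $N_t=N$ thus contribute at most

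$$
CN\rho_N^2+CN\rho_N\nu T\epsilon^{-\eta}\le CN_*\epsilon^{2-2\eta}+CN_*\nu T\epsilon^{1-2\eta}\sqrt{N/N_*}.
$$

The second term sums geometrically over dyadic $N$ to $O(T\epsilon^{2-2\eta})$. The first sums to $O(N_*\epsilon^{2-2\eta}\log(2/\nu))$. This is also $O(T\epsilon^{2-2\eta})$, because $N_*\le\epsilon T$ and $\epsilon\log(2/\nu)\le C$. ∎

### A.3 Bias of the Estimator

*Proof of Lemma 5.1.* **Pilot.** The pilot uses at least $cMa_0$ pairs. If $B\ge2K$, each of at least $a_0/\delta$ rounds supplies $\lfloor B/2\rfloor$ or more. If $B<2K$, then $a_0/\delta\ge M^{2/3}/(2K)\ge2L$, so a constant fraction of the rounds in its window are reserved.

By (7) and (C), the pilot's bias before projection is $O(a_0)$. An average of $n$ independent centered Hilbert-valued variables bounded by $b$ has $L^p$ norm at most $C_pb/\sqrt n$ (Pinelis, 1994). Projection onto $\Theta$ does not increase the error. Therefore

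$$
\big(\mathbb E\|\theta_t^\circ(x)-\theta_t(x)\|^p\big)^{1/p}\le C_p\big(a_0+a_0^{-\gamma}(Ma_0)^{-1/2}\big)=2C_pa_0.
$$

Let $Y_t=\|\mathcal F_t-\sum_k\int\Gamma_{k,t}[\theta_t,\dots,\theta_t]\,dx\|$. Taylor's theorem gives

$$
\mathbb EY_t^2\le Ca_0^{2K+2}\le CM^{-4A}\le C\epsilon^4.
$$

**Factors.** The mean of $\widehat\theta_{i,j,r}$ is an average of $\Pi_j\theta_{r-l}$ over a set of lags $0\le l\le C2^{-j}/\delta$. This set depends only on $i$ and $j$. Use the same formula to define $\bar\theta_{i,j,r}$ for all $j\ge0$, and let $D_{i,j,r}=\bar\theta_{i,j,r}-\bar\theta_{i,j-1,r}$, with $\bar\theta_{i,-1,r}=0$. By (7) and (C), uniformly in $x$,

$$
\theta_r=\sum_{j\ge0}D_{i,j,r},\qquad \|D_{i,j,r}\|\le C2^{-j},\qquad \|D_{i,j,r}-D_{i,j,t}\|\le C\delta|r-t|.\tag{8}
$$

The factors in (5) are independent of one another and of $\mathcal R$. Taking the conditional mean therefore replaces each $\widehat D_{i,r}$ by $D_{i,j_i,r}$.

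Next replace $r=t-Lm$ by $t$, one factor at a time. By (8), the term indexed by $\mathbf j$ changes by at most

$$
C\delta(N_{\mathbf j}-1)\sum_i2^{-(|\mathbf j|-j_i)}\le C\delta(N_{\mathbf j}-1)2^{-u(\mathbf j)}\le C\epsilon.
$$

There are $O((J+1)^K)$ terms. Finally, adding the terms with $|\mathbf j|>J$ recovers $\Gamma_{k,t}[\theta_t,\dots,\theta_t]$. This costs at most $C\sum_{|\mathbf j|>J}2^{-|\mathbf j|}\le C(J+1)^K\epsilon$. ∎

### A.4 Variance of the Estimator

*Proof of Lemma 5.2.* Condition on $\mathcal R$. There are $O((J+1)^K)$ multi-indices, so it suffices to bound the variance of each contribution by $C\epsilon^2N_*/N$. The contribution of $\mathbf j$ to $Z$ has the form

$$
U=\sum_r\int W_r(x)[\widehat D_{1,r},\dots,\widehat D_{k,r}]\,dx,\qquad \|W_r(x)\|\le C\omega_r.
$$

Here $\omega$ is a convolution of uniform distributions on $N$ and on $N_{\mathbf j}$ points. Thus $\sum_r\omega_r=1$ and $\omega_r\le1/\max(N,N_{\mathbf j})$.

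**Step 1: influence of one sample.** Write $\widehat D_{i,r}=\sum_\alpha\zeta_{i,r,\alpha}$, where $\zeta_{i,r,\alpha}$ depends only on the pair $\alpha$. By (6),

$$
\|\zeta_{i,r,\alpha}(x)\|\le\frac C{n(2^{-j_i})},\qquad \sum_\alpha\mathbb E\|\zeta_{i,r,\alpha}(x)\|\le C,\qquad \sum_r\int\|\zeta_{i,r,\alpha}\|\,dx\le\frac CB.\tag{9}
$$

For the last bound, note that an average over $\tau$ rounds gives each pair weight $O(1/(B\tau))$ and uses it for at most $\tau$ values of $r$.

**Step 2: orthogonal decomposition.** Split each factor into its mean and its centered part. Then $U-\mathbb EU=\sum_{S\ne\emptyset}U_S$, where $S\subseteq\{1,\dots,k\}$ lists the centered factors. Fix $S$ and let $p=|S|$.

For $\boldsymbol\alpha=(\alpha_i)_{i\in S}$, let $H_{\boldsymbol\alpha}$ be the expression for $U$ with $\zeta_{i,r,\alpha_i}$ in each position $i\in S$ and the bounded means in the other positions. It vanishes unless the $\alpha_i$ are distinct. Then $U_S$ is the sum of the $H_{\boldsymbol\alpha}$, each centered in all its arguments.

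Centering is an orthogonal projection in $L^2$. Centered terms that involve different sets of pairs are orthogonal, and each set has $p!$ orderings. Hence

$$
\mathbb E\|U_S\|^2\le p!\sum_{\boldsymbol\alpha}\mathbb E\|H_{\boldsymbol\alpha}\|^2\le C\sum_{r,r'}\omega_r\omega_{r'}\iint\prod_{i\in S}R_i\,dx\,dx',
$$

where

$$
R_i=\sum_\alpha\mathbb E\big[\|\zeta_{i,r,\alpha}(x)\|\,\|\zeta_{i,r',\alpha}(x')\|\big].
$$

By (9), $R_i\le C/n(2^{-j_i})$ and $\sum_{r'}\int R_i\,dx'\le C/B$. Use the second bound for an index $i^*\in S$ with the largest $j_i$, and the first bound for the others:

$$
\mathbb E\|U_S\|^2\le\frac{C}{B\max(N,N_{\mathbf j})\prod_{i\in S\setminus\{i^*\}}n(2^{-j_i})}.\tag{10}
$$

**Step 3: comparison with the rate.** For $p=1$, the claim follows from $I_1=\epsilon^2BN_*\ge1$.

Let $p\ge2$. Put $u_S=\sum_{i\in S\setminus\{i^*\}}j_i$ and $b=2^{-u_S/(p-1)}$. We have $u_S\le u(\mathbf j)$ and $u_S\le(1-1/p)J$. These give

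$$
N_{\mathbf j}\ge\epsilon\,b^{1-p}/\delta,\qquad b\ge2^{-J/p}\ge a_p.
$$

The function $j\mapsto\log n(2^{-j})$ is convex, so the product in (10) is at least $n(b)^{p-1}$.

If $a_p/\delta\le N_*$, then $I_p\ge1$ gives $Bn(b)^{p-1}\ge Bn(a_p)^{p-1}\ge1/(\epsilon^2N_*)$. So (10) is at most $C\epsilon^2N_*/N$.

Otherwise $b\ge a_p>\delta$, and $n(b)/b=Mb^\gamma\ge n(a_p)/a_p$. Then

$$
BN_{\mathbf j}\,n(b)^{p-1}\ge\frac{B\epsilon}\delta\Big(\frac{n(a_p)}{a_p}\Big)^{p-1}=B\,\frac{a_p}\delta\,n(a_p)^{p-1}=\frac{I_p}{\epsilon^2}\ge\frac1{\epsilon^2}.
$$

So (10) is at most $C\epsilon^2\le C\epsilon^2N_*/N$. ∎

### A.5 Convergence Theorem

*Proof of Theorem 5.3.* In each stream, the average of the true objectives is within $o_{t,N}$ of $\mathcal F_t$. Since $|\cdot|_*\le C\|\cdot\|_{\mathbb S}$, Lemmas 5.1 and 5.2 bound the remaining error by three terms. For $C_*$ large enough:

- The deterministic bias is at most $\rho_N/3$.
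- The term involving the $Y_r$ exceeds $\rho_N/3$ with probability $O(\epsilon^2)$, by Markov's inequality.
- The centered term exceeds $\rho_N/3$ with conditional probability at most $C(J+1)^{2K}\epsilon^{2\eta}/C_*^2\le\epsilon^\eta$.

Given $\mathcal R$, the streams are independent. The last event therefore occurs in a majority of them with probability at most $2^L\epsilon^{\eta(L-1)/2}\le C\epsilon^2$.

Thus, with probability at least $1-C\epsilon^2$, a majority of the averages lie within $\rho=\rho_N+o_{t,N}$ of $\mathcal F_t$. Each of these has median distance at most $2\rho$, so the output is within $2\rho$ of a majority of the averages. The two majorities intersect, and hence the output is within $3\rho$ of $\mathcal F_t$. This is Definition 4.1, and Theorem 4.2 completes the proof. ∎

## Appendix B: Proofs of the Lower Bounds

Write $g_t(x)=\mathbb E_{\mathbb Q_t}[y\mid x]$. In a least-squares instance,

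$$
h^\star_{t,\lambda}=\lambda+g_t,\qquad \mathcal F_t(\lambda)=\tfrac12\int(\lambda+g_t)^2,\qquad \mathcal G\mathcal F_t(\lambda)=\nabla\mathcal F_t(\lambda)=\lambda+\int g_t.
$$

For $t\ge w$, the last identity holds for $\mathcal F_{t,w}$, with $g_t$ replaced by its window average.

We draw instances at random and bound the average regret. We repeatedly use Le Cam's two-point bound: if two laws have Kullback–Leibler (KL) divergence at most $1/2$, and their targets are at distance $\Delta$ in a Hilbert space, then every estimator has average squared error at least $\Delta^2/8$. Throughout, $\kappa>0$ is a small constant chosen last, and $C$ does not depend on it.

### B.1 A Moving Inner Problem with a Stable Outer Objective

Fix $k\ge2$ and $0<a\le M^{-1/(3+\gamma)}$. Constants in this subsection may depend on $k$.

**Space.** Divide the domain into $m=\lceil a^{-1/s}\rceil^d\ge2$ equal cubes, called cells. Cut each cell $i$ into $k$ congruent slabs, indexed by $u=0,\dots,k-1$. Fix a nonzero smooth function $0\le\varphi\le1$ supported inside $(0,1)^d$. Let $\varphi_{i,u}$ be its affine copy on slab $u$ of cell $i$.

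**Time.** Let $\tau=\lceil a/\delta\rceil$. Give cell $i$ the clock $t/\tau+i/m$ and the envelope

$$
b_i(t)=\sin^2\big(\pi(t/\tau+i/m)\big).
$$

An *episode* of a cell is a run of $\tau$ rounds on which its clock has constant integer part. Each episode carries a bit $\sigma\in\{0,1\}$ and an independent uniform phase $U\in\{0,\dots,k-1\}$. Using the values of the current episodes, define

$$
f_t(x)=\kappa a\sum_{i=1}^mb_i(t)\sum_{u=0}^{k-1}\varphi_{i,u}(x)\cos\frac{2\pi(u+U_i(t))+\pi\sigma_i(t)}k.
$$

Let $\mathbb Q_t$ have density $1/2$ at $(x,1)$ and $1/2-f_t(x)$ at $(x,0)$. The cosines sum to zero, so each cell has mass exactly $1/m$.

The Hölder norm of $f_t$ is $O(\kappa)$. Each envelope changes by $O(1/\tau)$ per round and is $O(1/\tau)$ at both ends of an episode. Hence $|f_{t+1}-f_t|\le C\kappa a/\tau\le C\kappa\delta$. For small $\kappa$, the conditions on the densities hold for every realization.

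**Lemma B.1 (Outer Objective).** The function $\mathcal F_t$ does not depend on the phases. Let $\mathcal F_t^\sigma$ be its value when all current bits equal $\sigma$. Then:

1. $\nabla\mathcal F_t^0-\nabla\mathcal F_t^1\ge c(\kappa a)^k$.
2. If all episodes active at $t$ or $t+1$ have the same bit, then $\sup_\Lambda|\mathcal F_{t+1}-\mathcal F_t|\le C\kappa\nu$.
3. In general, $\sup_\Lambda|\mathcal F_{t+1}-\mathcal F_t|\le C\kappa\nu+C(\kappa a)^k/\tau$.

*Proof.* We have $g_t=1/(2(1-f_t))$. Put $\Psi_\lambda(z)=\frac12\big(\lambda+\frac1{2(1-z)}\big)^2$. A phase only permutes the slabs of its cell. Therefore $\mathcal F_t(\lambda)=\frac1m\sum_iE_{\sigma_i(t)}(\lambda,b_i(t))$, where

$$
E_\sigma(\lambda,b)=\frac1k\sum_u\int\Psi_\lambda\Big(\kappa ab\,\varphi(x)\cos\frac{2\pi u+\pi\sigma}k\Big)dx.
$$

Let $\mu_{l,\sigma}=\frac1k\sum_u\cos^l\frac{2\pi u+\pi\sigma}k$. Expand $\cos^l$ in complex exponentials, whose coefficients are nonnegative. Averaging over $u$ keeps only the frequencies $qk$, $q\in\mathbb Z$, with signs $(-1)^{q\sigma}$. So $\mu_{l,0}-\mu_{l,1}$ is nonnegative for all $l$, vanishes for $l<k$, and equals $2^{2-k}$ for $l=k$.

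Since $\partial_\lambda\Psi_\lambda(z)=\lambda+\frac12\sum_{l\ge0}z^l$, it follows that

$$
\partial_\lambda(E_0-E_1)\ge2^{1-k}(\kappa ab)^k\int\varphi^k.
$$

The envelopes average to $1/2$ over the cells, so Jensen's inequality proves part 1.

The function $z\mapsto E_\sigma(\lambda,\sin^2\pi z)$ is smooth and periodic, and each of its derivatives is $O(\kappa)$. Averaging it over the shifts $i/m$ keeps only Fourier frequencies divisible by $m$. Hence, for every $R$, $\mathcal F_t^\sigma$ is within $C_R\kappa m^{-R}$ of a function that does not depend on $t$. Since $m\ge M^{\gamma/(3+\gamma)}$, a constant $R$ gives $m^{-R}\le M^{-A}\le\nu$. This proves part 2.

For part 3, let $E=E_0-E_1$. Its power series in $b$ starts at order $k$, so $E(\lambda,0)=0$ and $|\partial_bE|\le C(\kappa a)^k$. Now

$$
\mathcal F_t=\mathcal F_t^0-\frac1m\sum_i\sigma_i(t)E(\cdot,b_i(t)).
$$

By the two properties of the envelopes, each summand changes by at most $C(\kappa a)^k/\tau$ per round. ∎

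**Lemma B.2 (Information in an Episode).** Suppose that $n(a)\le1$. With the phases integrated out, changing the bits of $q$ episodes changes the law of all the data by at most $Cq(B\tau/m)^k(\kappa a)^{2k}$ in KL divergence.

*Proof.* Condition on the cell of each inner sample. These labels are uniform and independent of the phases, whatever the bits. Given the labels, distinct episodes produce independent data.

Consider an episode containing $n$ samples. Relative to $f=0$, its likelihood ratio is

$$
\mathcal L_\sigma=\mathbb E_U\prod_{l=1}^n(1+z_l),\qquad z_l=-2f_{t_l}(x_l)\mathbf 1\{y_l=0\}.
$$

Here $|z_l|\le2\kappa a\le1/2$, so $\mathcal L_\sigma\ge2^{-n}$.

A product of fewer than $k$ of the $z_l$ is a trigonometric polynomial of degree less than $k$ in $(2\pi U+\pi\sigma)/k$. Its mean over $U$ is its constant coefficient, which does not depend on $\sigma$. Hence $|\mathcal L_0-\mathcal L_1|\le2^{n+1}(2\kappa a)^k\mathbf 1\{n\ge k\}$. The $\chi^2$ divergence, and so the KL divergence, is at most $4\cdot8^n\binom nk(2\kappa a)^{2k}$.

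The count $n$ is binomial with mean $\bar n\le B\tau/m\le2n(a)\le2$. Therefore $\mathbb E\big[8^n\binom nk\big]\le(8\bar n)^ke^{7\bar n}\le C\bar n^k$. Summing over the $q$ episodes proves the lemma. ∎

### B.2 Proof of Theorem 6.1

We distinguish cases according to the term that attains the maximum in (2). In Cases 2–4, let $w\le N_*$.

**Case 1: $\epsilon^2=\nu\delta$.** Let $x$ be uniform and $g_t=1/2+\kappa\delta\sigma_t$. Here $\sigma_t$ is a fresh fair bit when $\lceil\delta/\nu\rceil$ divides $t$, and is zero otherwise. The variation is $O(\kappa\nu T)$. There are at least $\nu T/(4\delta)$ fresh bits. Each is independent of the action $\lambda_t$ of its round and costs at least $\kappa^2\delta^2/4$. The regret is at least $c\nu\delta T$.

**Case 2: $\epsilon=\delta^{B+1}$.** The inequalities $\delta^{B+1}\ge(\delta/B)^A$ and $\delta\le1/2$ bound $B$ in terms of $A$. Use the formula for $f_t$ with $k=B+1$, $a=\delta$, a single cell, and envelope identically $1$. Draw one fair bit for the whole horizon and a fresh phase in each round.

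The density conditions hold for small $\kappa$. Moreover $\mathcal F_t=E_\sigma(\cdot,1)$, so $V_{1,T}=0$. Each phase affects only $B<k$ samples. By the computation in Lemma B.2, the law of the data does not depend on $\sigma$. By the computation in Lemma B.1, the two hypergradients differ by at least $c\delta^{B+1}$. Every round $t\ge w$ thus costs at least $c\epsilon^2$, and $w\le N_*\le T/8$.

**Case 3: $\epsilon=\epsilon_1$.** Split time into blocks of length $N=4\lceil N_*\rceil\le8/\nu\le T$, each with an independent fair bit $\sigma$. Let $x$ be uniform and

$$
g_t=1/2+\kappa\epsilon\sigma\sin^2(\pi t/N).
$$

Both $g_t$ and $\mathcal F_t$ change by $O(\kappa\nu)$ per round, so this is a valid instance. Changing one bit costs at most $C\kappa^2BN\epsilon^2\le C\kappa^2I_1=C\kappa^2$ in KL divergence. In the third quarter of the block, it changes the windowed hypergradient by at least $\kappa\epsilon/2$. Condition on the other bits and apply the two-point bound to these rounds. There are at least $T/8$ of them in total.

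**Case 4: $\epsilon=\epsilon_k$ with $k\ge2$.** By Lemma 3.3, $k$ is bounded and Section B.1 applies with $a=a_k$. Also $n(a)\le1$, because

$$
1=I_k\ge n(a)^{k-1}I_1\ge n(a)^{k-1}.
$$

Split time into blocks of length $N=2(\tau+\lceil N_*\rceil)\le8/\nu\le T$, each with an independent fair bit. An episode takes the bit of the block in which it starts. Episodes that start before round $1$ take the first bit.

Each block boundary gives rise to at most $\tau$ steps with mixed bits. By Lemma B.1, for every realization,

$$
V_{1,T}\le C\kappa\nu T+C\kappa^k\epsilon\,T/N\le\nu T.
$$

One block controls at most $2mN/\tau$ episodes. By Lemma B.2, changing its bit costs in KL divergence at most

$$
C\frac{mN}\tau\Big(\frac{B\tau}m\Big)^k\kappa^{2k}\epsilon^2\le C\kappa^{2k}BN\,n(a)^{k-1}\epsilon^2\le C\kappa^{2k}I_k\le\tfrac12.
$$

For $t$ in the second half of a complete block, every episode that meets the last $w$ rounds carries that block's bit. By Lemma B.1, the two windowed hypergradients differ by at least $c\kappa^k\epsilon$, whatever the phases. Condition on the other bits and apply the two-point bound to these rounds. There are at least $T/4$ of them in total. ∎

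### B.3 Proof of Theorem 6.2

Let $a=\min\{B^{-1/(2+\gamma)},M^{-1/(3+\gamma)}\}$, so that $a^2n(a)=1$. Use Section B.1 with $k=2$ and all bits zero. By Lemma B.1, every realization is a valid instance.

Each phase now acts as a sign. With the other phases fixed, flipping one costs at most $C(B\tau/m)\kappa^2a^2\le C\kappa^2$ in KL divergence. It changes $g_t$ on its cell $i$ by at least $c\kappa^2a^2b_i(t)^2/m$ in squared $L^2$ norm.

Apply the two-point bound to the restriction of $\widehat h_t-\lambda_t$ to each cell. Since $\frac1m\sum_ib_i(t)^2\ge1/4$, summing over cells and rounds gives $cTa^2$. ∎

### B.4 Proofs of the Corollaries

*Proof of Corollary 6.3.* By Theorems 5.3 and 6.1, it suffices to evaluate (2).

1. If $\nu=\delta$, then $\epsilon_k=M^{-k^2/(3k+\gamma(k-1))}$. For $k\ge2$, we have $3k\le\frac64k^2$ and $k-1\le\frac14k^2$. The exponent is therefore at least $4/(6+\gamma)$, with equality at $k=2$.
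2. We always have $\epsilon_k\le\nu^{1/(3+\gamma)}$ and $\sqrt{\nu\delta}\le\nu^{1/(3+\gamma)}$. Hence $\epsilon=\delta^{B+1}$. The instances of Case 2 have $V_{1,T}=0$.
3. Only boundedly many $k$ matter, and for these $\epsilon_k\asymp\nu^{e_k}$. The term $2^{-B-1}$ is negligible. Clearing denominators shows that, for $k\ge2$, $e_{k+1}<e_k$ exactly when $\beta<\beta_k$. The numbers $\beta_2,\beta_3,\dots$ decrease strictly to zero. Finally, $\beta<\beta_2$ implies $e_2<6/(18+\gamma)<1/3$. So neither $e_1$ nor the term $\sqrt{\nu\delta}$ is active in that range. ∎

*Proof of Corollary 6.4.* If $\nu$ is bounded below along a subsequence, the instances of Case 1 give regret at least $c\nu^2T$. If $B/\delta$ is bounded along a subsequence, those of Case 2 give linear regret. Neither construction needs its term to attain the maximum in (2).

Conversely, enlarge the class by replacing $\delta$ with $\max(\delta,T^{-1/2})$, and then $\nu$ with $\max(\nu,\delta/B,8/T)$. For large $T$, condition (3) holds with $A=1$, and we still have $\nu\to0$. Since $\epsilon\le\nu^c$ and $1/\delta\le\sqrt T$, Theorem 5.3 gives regret $o(T)$. ∎
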